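# The Price of an Unknown Outcome Set for the Square Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

When the responses are known to lie in a set $K\subset\mathbb R^d$ of diameter $D$, the minimax regret for aggregating $N$ experts under the square loss is $\frac{D^2}{4}\ln N$. Mayo, Hadiji and van Erven (2022) showed that the scale of the responses can be learned at no cost in the rate. We ask what it costs to learn the rest of $K$. Its location is free in every dimension: we obtain regret $r^2(\ln N+36)$, where $r$ is the radius of the smallest ball containing the responses, without knowing that ball. Its shape is free only up to dimension four. A learner who knows $D$ but not $K$ has minimax regret $\frac{D^2}{4}(\ln N+\Gamma)$, where $\Gamma$ is of order $1$ for $d\le4$, of order $\ln\ln\ln N$ for $d=5$, and of order $(\ln N)^{(d-5)/(d-3)}$ for $d\ge6$. When $d\gg\ln\ln N$, the leading constant doubles. Our main tool is a mixability inequality that remains valid outside the assumed range.

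## 1 Introduction

Aggregation under the square loss $\ell(a,y)=\frac12\|a-y\|^2$ is a standard way to tune online regression methods. If the responses lie in a known compact set $K\subset\mathbb R^d$ of diameter $D$, the minimax regret against $N$ experts over an unbounded horizon is
$$\frac{D^2}{4}\ln N. \tag{1}$$
This is classical for an interval (Haussler et al., 1998; Vovk, 2001) and for a simplex (Vovk and Zhdanov, 2009); see also van Erven et al. (2012). Our proofs recover it for every $K$. The optimal algorithm uses $K$ twice: its learning rate is $4/D^2$, and its substitution function depends on the position and shape of $K$.

Work on unknown ranges has concentrated on the learning rate. Building on the clipping techniques of Gerchinovitz (2011) and Cutkosky (2019), Mayo et al. (2022) clip the data to a growing ball around the origin. Their analysis gives regret $4Y_T^2\ln N+2Y_T^2$, where $Y_T=\max_t\|y_t\|$. An optimal substitution function removes the factor $4$. Even if the origin is then moved to a data point, the leading term can be four times larger than (1). This suggests the question:

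> *How much must be added to (1) when the outcome set has to be learned along the way?*

Table 1 gives the answer. To our knowledge, the question has not been studied before.

| Known in advance | Dimension | Regret | Reference |
|---|---|---|---|
| the set $K$ | any | $\frac{D^2}4\ln N$ | (1) |
| nothing | any | $\le 4Y_T^2\ln N+2Y_T^2$ | Mayo et al. |
| nothing | any | $\le r_T^2(\ln N+36)$ | Thm. 2 |
| the diameter | $d\le4$ | $\frac{D^2}4\big(\ln N+\Theta(1)\big)$ | Thm. 3 |
| the diameter | $d=5$ | $\frac{D^2}4\big(\ln N+\Theta(\ln\ln\ln N)\big)$ | Thm. 3 |
| the diameter | $d\ge6$ | $\frac{D^2}4\big(\ln N+\Theta((\ln N)^{\frac{d-5}{d-3}})\big)$ | Thm. 3 |
| the diameter | $d\gg\ln\ln N$ | $(2+o(1))\frac{D^2}4\ln N$ | Thm. 4 |

*Table 1: Here $r_T$ is the circumradius of the responses. The last four rows are minimax rates. Not knowing the diameter adds at most $O(D^2\ln\ln N)$ to them (Theorem 7).*

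**Approach.** Clipping pays linearly for a response that overshoots the assumed range by $\delta$. We show that the true cost is of order $\delta^2$. A convex body can be perturbed by $\delta$ in about $\delta^{-(d-1)/2}$ independent directions, and the product $\delta^2\cdot\delta^{-(d-1)/2}$ changes behaviour at $d=5$. To settle that dimension we use the regularity of bodies of constant width.

Several ingredients are borrowed. We bound relative entropy along a mixture path, as Nishiyama and Sason (2020) do. We learn the outcome set by weighted majority (Littlestone and Warmuth, 1994) at many scales, in the spirit of Gaillard and Gerchinovitz (2015) and Liu et al. (2021). Doron-Arad et al. (2026) use similar entropy sums for realisable online regression, and study critical cases for Lipschitz classes.

**Types of Adaptivity.** Our results concern the responses. For the features there is a different threshold: full linear invariance is achievable in dimension one and impossible from dimension two on (Kotłowski, 2017; Chen et al., 2026).

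**Outline.** Section 2 presents the mixability inequality and adapts to location. Section 3 treats shape. Proofs are in the appendices. We do not address computational cost.

**Setting and Preliminaries.** The learner first sees one unscored response $y_0\in\mathbb R^d$, which plays the role of the origin in Mayo et al. In round $t$ it sees arbitrary expert predictions $f_{t,1},\dots,f_{t,N}\in\mathbb R^d$, predicts $a_t$, and observes $y_t$. Its regret is
$$R_T(i)=\sum_{t=1}^T\big(\ell(a_t,y_t)-\ell(f_{t,i},y_t)\big),\qquad R_T=\max_iR_T(i).$$
By convexity, randomisation does not help. Let $D_t$ be the diameter of $\{y_0,\dots,y_t\}$ and $B(o_t,r_t)$ its smallest enclosing ball. We write $L=\ln N$ and $S$ for the unit sphere. The letter $C$ denotes absolute constants.

## 2 Mixability Outside the Range

A set of diameter $2b$ has, in each direction $u$, a projection that lies in an interval $[c(u)-b,c(u)+b]$. The next lemma works with an arbitrary guess for the midpoints $c(u)$.

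**Lemma 1 (Robust Mixability).** *Let $b>0$, let $c:S\to\mathbb R$ be bounded, and put*
$$\delta(y)=\sup_{u\in S}\big(|\langle u,y\rangle-c(u)|-b\big)_+ .$$
*For any points $f_1,\dots,f_N$ and any probability vector $w$, there is a prediction $a$ such that*
$$\ell(a,y)\le-b^2\ln\sum_iw_ie^{-\ell(f_i,y)/b^2}+9\,\delta(y)^2\qquad\text{for all }y\in\mathbb R^d. \tag{2}$$

If $K$ is known, let $h_K$ be its support function and take $b=D/2$ and $c=c_K$, where
$$c_K(u)=\tfrac12\big(h_K(u)-h_K(-u)\big).$$
Then $\delta=0$ on $K$, and (2) is ordinary mixability.

### 2.1 Warm-up: Unknown Location

For $c(u)=\langle u,o\rangle$, the quantity $\delta(y)$ is the distance from $y$ to $B(o,b)$. Applying Lemma 1 with the current smallest enclosing ball gives the following.

**Theorem 2 (Scale-Free, Location-Free).** *For any prior $\pi$ with positive weights, there is an algorithm that guarantees, in every dimension,*
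$$R_T(i)\le r_T^2\Big(\ln\frac1{\pi_i}+36\Big)\qquad\text{for all }T\text{ and }i.$$
*Its predictions commute with translations, rotations and rescalings of the data.*

By (1) applied to a ball, the leading constant is optimal. The square in (2) is essential here. The squared overshoots sum to at most $4r_T^2$, whereas in high dimension the overshoots themselves can sum to order $r_T\sqrt T$.

## 3 Unknown Shape

The circumradius can exceed half the diameter, so Theorem 2 does not reach (1). To separate shape from scale, we first tell the learner the diameter. Define the *price* $\Gamma_d(N)$ as the infimum of all $\Gamma$ for which some algorithm, given $D$, guarantees
$$R_T\le\frac{D^2}4(\ln N+\Gamma)\qquad\text{for all $T$ and all data with }D_T\le D.$$
By scaling, we may take $D=2$.

**Theorem 3 (Minimax Price).** *For fixed $d$ and $N\to\infty$,*
$$\Gamma_d(N)=\begin{cases}\Theta(1)&\text{if }d\le4,\\ \Theta(\ln\ln\ln N)&\text{if }d=5,\\ \Theta\big((\ln N)^{(d-5)/(d-3)}\big)&\text{if }d\ge6.\end{cases}$$

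In higher dimensions the price reaches the leading term.

**Theorem 4 (Growing Dimension).** *We always have $\Gamma_d(N)\le\ln N+72$. Let $d$ depend on $N\to\infty$. Then $\Gamma_d(N)=o(\ln N)$ if and only if $d=o(\ln\ln N)$. If $d/\ln\ln N\to\infty$, then $\Gamma_d(N)=(1+o(1))\ln N$.*

### 3.1 Upper Bounds

Translate so that $y_0=0$. A *midpoint strategy* proposes a bounded function $c_t:S\to\mathbb R$ before seeing $y_t$. It incurs the error $\operatorname{err}(c_t,y_t)$, where
$$\operatorname{err}(c,y)=\sup_{u\in S}\big(|\langle u,y\rangle-c(u)|-1\big)_+ .$$
The error is $1$-Lipschitz in $c$ for the supremum norm. It vanishes for $c=c_K$ whenever $y\in K$ and $K$ has diameter at most $2$. We combine strategies of different accuracies.

**Lemma 5 (Chaining).** *Let $\varepsilon_0=1$ and $0<\varepsilon_j\le\varepsilon_{j-1}/2$ for $j=1,\dots,J$. Let $\mathcal A_1,\dots,\mathcal A_J$ be finite sets of midpoint strategies. For given data, let $E_j$ be the minimum over $\mathcal A_j$ of the sum of the squares of those errors that exceed $\varepsilon_j$. There is an algorithm such that, whenever $D_T\le2$,*
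$$R_T\le L+3\varepsilon_JL+576\sum_{j=1}^J\big(\varepsilon_{j-1}^2\ln|\mathcal A_j|+E_j\big).$$

For $d\ne5$, constant strategies suffice. For $d=5$ they would give only $O(\ln\ln N)$, so we let each strategy learn a band of spherical harmonics.

### 3.2 Lower Bounds

An adversary can choose between two responses that are more than $2$ apart, because only one of them enters the data. A *tree* of depth $n$ consists of a point $y_0$ and vectors $m_t,z_t$ for $t\le n$, which are functions of the signs $\sigma_1,\dots,\sigma_{t-1}$. Its responses are $y_t=m_t+\sigma_tz_t$. It is *admissible* if $D_n\le2$ for all choices of signs.

**Lemma 6 (Lower Bound).** *Let $N\ge64$, and let $\delta_1,\dots,\delta_n\in[0,1]$ satisfy $\sum_t\delta_t\le L/4$. Suppose an admissible tree in $\mathbb R^d$ has $\Pr(\|z_t\|\ge1+\delta_t)\ge\frac12$ for each $t$ under uniform signs. Then $\Gamma_d(N)\ge\frac1{16}\sum_t\delta_t^2$.*

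### 3.3 Unknown Diameter

**Theorem 7 (Scale-Free, Shape-Adaptive).** *For $N\ge64$ there is an algorithm, which commutes with translations and rescalings, such that for all $T$ and all data*
$$R_T\le\frac{D_T^2}4\big(\ln N+\Gamma_d(N)+C\ln\ln N\big).$$

The rates for $d\ge6$ and the asymptotic statements of Theorem 4 therefore remain tight when $D$ is unknown.

## 4 Discussion, Conclusions and Future Work

Adapting to the outcome set costs only an additive constant in dimensions one to four, and in no others, even if the optimal learning rate is known. We have not determined whether the extra $\ln\ln N$ in Theorem 7 is needed for $2\le d\le5$. The exact leading constant for $d$ proportional to $\ln\ln N$ is also open, and our lower bound suggests a connection with spherical codes. Finally, it would be useful to know which other mixable losses satisfy an analogue of Lemma 1.

## Appendix A. Proofs from Section 2

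We start with a version of Pinsker's inequality for unbounded variables.

**Lemma 8.** *Let $Q\ll P$ be distributions on a finite set, $z$ a real function on it, and $b>0$. Put $e=(|z|-b)_+$ and $\gamma=\mathbb E_Qz-\mathbb E_Pz$. Then*
$$\tfrac12\gamma^2\le b^2\,\mathrm{KL}(Q\|P)+6\,\mathbb E_Pe^2+3\,\mathbb E_Qe^2 .$$

**Proof.** Assume $\gamma\neq0$. Let $P_\lambda=(1-\lambda)P+\lambda Q$, and let $V_\lambda$ be the variance of $z$ under $P_\lambda$. The function $k(\lambda)=\mathrm{KL}(P_\lambda\|P)$ has $k(0)=k'(0)=0$. By Cauchy–Schwarz,
$$k''(\lambda)=\sum\frac{(Q-P)^2}{P_\lambda}\ge\frac{\gamma^2}{V_\lambda}.$$
Draw $\lambda$ with density $2(1-\lambda)$ on $[0,1]$, which has mean $1/3$ and variance $1/18$. Put $V=\mathbb EV_\lambda$. Taylor's formula and Jensen's inequality give
$$\mathrm{KL}(Q\|P)=\tfrac12\mathbb Ek''(\lambda)\ge\frac{\gamma^2}{2V}.$$
This proves the claim if $V\le b^2$.

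Otherwise, let $W=\mathbb E_{P_{1/3}}z^2$. The random mean $\mathbb E_{P_\lambda}z$ has variance $\gamma^2/18$, so $V\le W-\gamma^2/18$. Hence
$$\tfrac12\gamma^2-b^2\,\mathrm{KL}(Q\|P)\le9(W-V)\Big(1-\frac{b^2}V\Big)\le9\big(\sqrt W-b\big)^2,$$
where the last step uses $V+Wb^2/V\ge2b\sqrt W$. Finally, $0\le\sqrt W-b\le(\mathbb E_{P_{1/3}}e^2)^{1/2}$ by Minkowski's inequality. ∎

**Proof of Lemma 1.** Let $g(y)$ be the first term on the right of (2). For each $y$, the predictions satisfying (2) form a closed ball. By compactness it suffices to treat a finite set of responses. By the minimax theorem, it then suffices to show that every distribution $P$ on this set, with mean $\mu$, satisfies
$$\mathbb E\ell(\mu,y)\le\mathbb Eg(y)+9\,\mathbb E\delta(y)^2.$$

Given $y\sim P$, draw an index $I$ from $q_y(i)\propto w_ie^{-\ell(f_i,y)/b^2}$. Then
$$g(y)=\mathbb E[\ell(f_I,y)\mid y]+b^2\,\mathrm{KL}(q_y\|w).$$
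Let $P_i$ be the law of $y$ given $I=i$, and $\mu_i$ its mean. We have $\mathbb E\ell(f_I,y)\ge\mathbb E\ell(\mu_I,y)$. Also, $\mathbb E\,\mathrm{KL}(q_y\|w)$ is at least the mutual information $\mathbb E\,\mathrm{KL}(P_I\|P)$. Therefore
$$\mathbb E\ell(\mu,y)-\mathbb Eg(y)\le\mathbb E\Big[\tfrac12\|\mu_I-\mu\|^2-b^2\,\mathrm{KL}(P_I\|P)\Big].$$
For each $i$, apply Lemma 8 with $Q=P_i$ and $z(y)=\langle u,y\rangle-c(u)$, where $u\in S$ is parallel to $\mu_i-\mu$. The bracket is at most $6\,\mathbb E_P\delta^2+3\,\mathbb E_{P_I}\delta^2$, whose expectation is $9\,\mathbb E_P\delta^2$. ∎

**Proof of Theorem 2.** Let $\Lambda_{t,i}$ be the cumulative loss of expert $i$. For $s\ge0$, define
$$M_t(s)=\min_w\big\{\langle w,\Lambda_t\rangle+s\,\mathrm{KL}(w\|\pi)\big\}.$$
This is nondecreasing in $s$ and $t$, and equals $-s\ln\sum_i\pi_ie^{-\Lambda_{t,i}/s}$ for $s>0$.

If $r_{t-1}=0$, predict $y_0$. Otherwise apply Lemma 1 with $b=r_{t-1}$, $c(u)=\langle u,o_{t-1}\rangle$ and $w_i\propto\pi_ie^{-\Lambda_{t-1,i}/b^2}$. Among the valid predictions take the one closest to $o_{t-1}$. This rule has the stated symmetries. In both cases,
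$$\ell(a_t,y_t)\le M_t(r_t^2)-M_{t-1}(r_{t-1}^2)+9\delta_t^2,$$
where $\delta_t$ is the distance from $y_t$ to $B(o_{t-1},r_{t-1})$. Summing gives $R_T(i)\le r_T^2\ln(1/\pi_i)+9\sum_t\delta_t^2$.

We bound the last sum as in Bădoiu and Clarkson (2003). The centre $o_{t-1}$ is a convex combination of responses at distance exactly $r_{t-1}$ from it. Averaging their squared distances to $o_t$ gives $r_t^2\ge r_{t-1}^2+\|o_t-o_{t-1}\|^2$. Hence
$$\delta_t\le\|o_t-o_{t-1}\|+r_t-r_{t-1}\le2\sqrt{r_t^2-r_{t-1}^2},$$
and so $\sum_t\delta_t^2\le4r_T^2$. ∎

## Appendix B. Proofs of the Upper Bounds

### B.1 Proof of Lemma 5

Charge each strategy in $\mathcal A_j$ the loss $\lambda_j(e)=\min(e,\varepsilon_{j-1})^2\,\mathbf 1\{e>\varepsilon_j\}$ for an error $e$. Give it weight $\exp(-\text{past loss}/\varepsilon_{j-1}^2)$. Let $m_t^j(u)$ be a weighted median of the values proposed at $u$, and put $e_t^j=\operatorname{err}(m_t^j,y_t)$.

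For each $u$, half the weight is at least as far from $\langle u,y_t\rangle$ as the median. As $\mathcal A_j$ is finite, half the weight has error at least $e_t^j$. With $x=\lambda_j(e_t^j)/\varepsilon_{j-1}^2\in[0,1]$, the total weight is therefore multiplied by at most $(1+e^{-x})/2\le e^{-x/4}$. Comparing with the weight of the best strategy gives
$$\sum_t\lambda_j(e_t^j)\le4\big(\varepsilon_{j-1}^2\ln|\mathcal A_j|+E_j\big). \tag{3}$$

Now fix a round and drop the index $t$. Put $c^0=0$, and let $c^j(u)$ be the projection of $m^j(u)$ onto $[c^{j-1}(u)-\varepsilon_{j-1},\,c^{j-1}(u)+\varepsilon_{j-1}]$. Since $\|y\|\le2$, we have $\operatorname{err}(c^0,y)\le\varepsilon_0$.

Suppose $\operatorname{err}(c^{j-1},y)\le\varepsilon_{j-1}$. Then this interval contains a point $p$ with $|p-\langle u,y\rangle|\le1$. The value $c^j(u)$ lies between $m^j(u)$ and $p$, and within $2\varepsilon_{j-1}$ of $p$. Thus
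$$\operatorname{err}(c^j,y)\le\min(e^j,2\varepsilon_{j-1}).$$
If $e^j\le\varepsilon_j$ for all $j$, induction gives $\operatorname{err}(c^J,y)\le\varepsilon_J$. Otherwise, let $j$ be the first level with $e^j>\varepsilon_j$. Since $\|c^J-c^j\|_\infty\le2\varepsilon_j$, we get $\operatorname{err}(c^J,y)\le4\min(e^j,\varepsilon_{j-1})$. In both cases,
$$\big(\operatorname{err}(c^J,y)-\varepsilon_J\big)_+^2\le16\sum_j\lambda_j(e^j). \tag{4}$$

Finally, run exponential weights on the $N$ experts with a uniform prior, and predict by Lemma 1 with $b=1+\varepsilon_J$ and $c=c^J$. Then $\delta(y)^2$ is the left side of (4). Summing (2) over the rounds and using (3), (4) and $b^2\le1+3\varepsilon_J$ proves the lemma. ∎

### B.2 Upper Bounds in Theorem 3 for $d\neq5$

For $d=1$ we have $r_T=D_T/2$, so Theorem 2 applies.

For $d\ge2$ we use the theorem of Bronshtein (1976): the nonempty compact convex subsets of $B(0,2)$ have a Hausdorff $\varepsilon$-net of log-cardinality $O_d(\varepsilon^{-(d-1)/2})$. Take $\varepsilon_j=2^{-j}$, and let $\mathcal A_j$ consist of the constant strategies $c_K$ with $K$ in such an $\varepsilon_j$-net. One of these sets is $\varepsilon_j$-close to the convex hull of the responses, so $E_j=0$. Lemma 5 gives
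$$\Gamma_d(N)\le3\cdot2^{-J}L+O_d\Big(\sum_{j=1}^J2^{j(d-5)/2}\Big).$$
For $d\le4$, take $2^J\ge L$. For $d\ge6$, take $2^J$ of order $L^{2/(d-3)}$. ∎

### B.3 Upper Bound in Theorem 3 for $d=5$

Let $\Delta$ be the Laplacian on $S\subset\mathbb R^5$, and let $\|\cdot\|_2$ refer to the uniform probability measure. We use three standard facts.

1. Every set of diameter at most $2$ lies in a convex body of constant width $2$ (Eggleston, 1958).
2. The spherical harmonics of degree $l\ge1$ form a space of dimension $n_l=O(l^3)$, on which $\Delta=-l(l+3)$. The squares of an orthonormal basis sum to $n_l$ at every point.
3. Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. Let $V_k$ multiply the component of degree $l$ by $\chi(l/k)$. Then $\|f-V_kf\|_\infty\le Ck^{-2}\|\Delta f\|_\infty$ for integers $k\ge1$.

For facts 2 and 3, see Dai and Xu (2013). Fact 3 combines Jackson's inequality with the uniform boundedness of $V_k$. By mollification it applies to continuous $f$ with bounded distributional Laplacian.

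**A smooth target.** Let $K$ be a body of constant width $2$ that contains $y_0=0$ and all the responses. Then $0\le h_K\le2$, and $c^*=c_K=h_K-1$ is odd and has zero error in every round. Convexity of $h_K$ on $\mathbb R^5$ makes $\Delta h_K+4h_K$ a nonnegative distribution. Adding its antipodal image gives the constant $8$, so it lies between $0$ and $8$. Hence $\|\Delta c^*\|_\infty\le8$.

**Splitting the target.** Let $q=\lceil\ln L\rceil$, $J=q$ and $\varepsilon_j=q^{-2j}$, with $N$ large. Then $\varepsilon_JL\le1$. Put
$$p_j=V_{q^{j-2}}c^*,\qquad g_j=V_{q^{j+1}}c^*-p_j .$$
Here $p_1=0$, because $c^*$ is odd. By fact 3, $\|p_j\|_\infty\le C$ and $\|c^*-p_j-g_j\|_\infty\le\varepsilon_j/4$.

For $j\ge2$, the function $p_j$ lies in a fixed space of dimension $O(q^{4j-8})$. It is therefore within $\varepsilon_j/4$, in supremum norm, of a member of a fixed net $\mathcal P_j$ with $\ln|\mathcal P_j|\le Cq^{4j-8}j\ln q$. Put $\mathcal P_1=\{0\}$. Then
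$$\sum_{j=1}^J\varepsilon_{j-1}^2\ln|\mathcal P_j|\le C\sum_{j=1}^qq^{-4}j\ln q\le C. \tag{5}$$

The function $g_j$ lies in the span $H_j$ of the harmonics of degrees $q^{j-2}\le l\le2q^{j+1}$. Give $H_j$ the Hilbert norm $\|\Delta g\|_2$. By fact 2, evaluation at $u$ is represented by some $k_u\in H_j$ of squared norm
$$\kappa_j=\sum_l\frac{n_l}{l^2(l+3)^2}\le C\ln q.$$
Each degree occurs in at most four of the spaces $H_j$, so $\sum_j\|\Delta g_j\|_2^2\le4\|\Delta c^*\|_2^2\le256$.

**The strategies.** For each $p\in\mathcal P_j$, let $\mathcal A_j$ contain the following passive-aggressive strategy (Crammer et al., 2006). It proposes $p+g$, starting from $g=0$. When its error $e$ exceeds $\varepsilon_j$, it picks a direction $u$ attaining that error, and updates
$$g\leftarrow g+\frac{se}{2\kappa_j}k_u,\qquad s=\operatorname{sign}\big(\langle u,y_t\rangle-p(u)-g(u)\big).$$

Consider the $p$ closest to $p_j$. At an update, $s(c^*-p-g)(u)\ge e$, and so $s(g_j-g)(u)\ge e-\varepsilon_j/2\ge e/2$. Expanding the square shows that $\|\Delta(g_j-g)\|_2^2$ falls by at least $e^2/(4\kappa_j)$. Therefore
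$$\sum_jE_j\le4\sum_j\kappa_j\|\Delta g_j\|_2^2\le C\ln q.$$
Together with (5) and Lemma 5, this gives $\Gamma_5(N)=O(\ln q)=O(\ln\ln\ln N)$. ∎

## Appendix C. Proofs of the Lower Bounds

### C.1 Proof of Lemma 6

Draw a hidden expert $I$ uniformly. In round $t$, expert $i$ predicts $m_t+\theta_{t,i}z_t$, where $\theta_{t,i}\in(-1,1)$ depends only on the past signs. The sign $\sigma_t$ is drawn with mean $\theta_{t,I}$, and $y_t=m_t+\sigma_tz_t$.

Let $w_t$ be the posterior of $I$ given the past signs, and let $\bar\theta_t$ and $v_t$ be the posterior mean and variance of $\theta_{t,I}$. Expert $I$ predicts the conditional mean of $y_t$. So, given the past signs, the expected regret against $I$ in round $t$ is
$$\tfrac12\,\mathbb E\|a_t-f_{t,I}\|^2\ge\tfrac12\|z_t\|^2v_t .$$
The information gained about $I$ is $\iota_t=\sum_iw_t(i)\,\mathrm{kl}(\theta_{t,i},\bar\theta_t)$, where $\mathrm{kl}$ is the relative entropy between signs with the given means. By the chain rule, $\sum_{s<t}\mathbb E\iota_s=\mathbb E\,\mathrm{KL}(w_t\|w_1)$.

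The second derivative of $\mathrm{kl}(\theta,\bar\theta)$ in $\theta$ is $1/(1-\theta^2)$. Hence, if $|\theta_{t,i}|\le\beta$ for all $i$,
$$\text{expected regret in round }t\ \ge\ (1-\beta^2)\|z_t\|^2\iota_t. \tag{6}$$

**First phase.** For $t\le n$, follow the tree. Call round $t$ *active* if $\|z_t\|\ge1+\delta_t$ and $\max_iw_t(i)\le\frac23$. In that case there is a set $A$ with $p=w_t(A)\in[\frac13,\frac23]$, and we put
$$\theta_{t,i}=\sqrt{\delta_t}\,\big(\mathbf 1_A(i)-p\big).$$
In other rounds put $\theta_{t,i}=0$. Since $\bar\theta_t=0$ throughout, the signs are marginally uniform.

In an active round, $2\delta_t/9\le v_t\le\delta_t/4$. The inequality $\mathrm{kl}(\theta,0)\le\theta^2/2+\theta^4/4$ gives $\iota_t\le(\frac12+\frac{\delta_t}4)v_t$, while the expected regret is at least $(\frac12+\delta_t)v_t$. So the expected regret is at least $\iota_t+\delta_t^2/6$. In an inactive round it is at least $\iota_t=0$.

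Since $\iota_t\le\delta_t/4$, we have $\mathbb E\,\mathrm{KL}(w_t\|w_1)\le L/16$. A posterior weight above $\frac23$ forces $\mathrm{KL}(w_t\|w_1)\ge\frac23L-\ln2\ge L/2$. By Markov's inequality this has probability at most $\frac18$. Each round is thus active with probability at least $\frac38$, and the expected regret of this phase is at least
$$\sum_{t\le n}\mathbb E\iota_t+\frac1{16}\sum_t\delta_t^2.$$

**Second phase.** Take a longest segment between points of $\{y_0,\dots,y_n\}$ and prolong it at one end to length $2$. Adding the new endpoint keeps the diameter at most $2$. From now on, let $m_t\pm z_t$ be the two endpoints, and give the experts fixed distinct values $\theta_i\in[-\beta,\beta]$.

By the law of large numbers, $I$ is identified in the limit, so the total information of both phases tends to $L$. By (6),
$$\liminf_{T\to\infty}\mathbb ER_T(I)\ge(1-\beta^2)L+\frac1{16}\sum_t\delta_t^2 .$$
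Letting $\beta\to0$ proves the lemma. The second phase alone gives the lower bound in (1). ∎

### C.2 Lower Bounds in Theorem 3 for $d\ne5$

In any dimension, the tree with $n=1$, $m_1=y_0$, $\|z_1\|=2$ and $\delta_1=1$ gives $\Gamma_d(N)\ge1/16$.

For $d\ge6$ we use a packing bound. For $0<\beta<1$,
$$\text{at least }(1-\beta^2)^{-(d-1)/2}\text{ unit vectors have pairwise }|\langle u,v\rangle|\le\beta. \tag{7}$$
Indeed, the double caps $\{v:|\langle u,v\rangle|>\beta\}$ around a maximal such family cover $S$. Each single cap has area at most that of a hemisphere of radius $\sqrt{1-\beta^2}$.

Let $\delta=\frac18L^{-2/(d-3)}$ and $\beta=1-4\delta$, so that $1-\beta^2\le8\delta$. Since $(8\delta)^{-(d-1)/2}=L/(8\delta)$, (7) supplies $n=\lceil L/(8\delta)\rceil$ vectors $u_t$, and $n\delta\le L/4$. Take $y_0=m_t=0$ and $z_t=(1+\delta)u_t$. All squared distances are at most $(1+\delta)^2(4-8\delta)\le4$, so the tree is admissible. Lemma 6 gives
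$$\Gamma_d(N)\ge2^{-10}L^{(d-5)/(d-3)}\qquad\text{for all }d\ge6,\ N\ge64. \tag{8}$$
∎

### C.3 Lower Bound in Theorem 3 for $d=5$

Matrix norms in this proof are Frobenius norms.

**Bodies of constant width.** Let $F:\mathbb R^4\to\mathbb R$ be smooth and supported in the unit ball, with $\|\nabla^2F\|\le\frac13$ everywhere. Define
$$u(\xi)=\frac{(\xi,1)}{\sqrt{1+\|\xi\|^2}},\qquad m_F(\xi)=\big(\nabla F(\xi),\,F(\xi)-\langle\xi,\nabla F(\xi)\rangle\big).$$
We claim that $e_1$ and all the points $m_F(\xi)\pm u(\xi)$ lie in a set of diameter $2$.

Put $c(x,s)=sF(x/s)$, with $c=0$ for $s=0$. This function is odd, homogeneous of degree one, and smooth away from the origin. With $\xi=x/s$, its gradient is $m_F(\xi)$ and its Hessian is
$$s^{-1}[I,-\xi]^\top\nabla^2F(\xi)\,[I,-\xi].$$
On the unit sphere, this Hessian annihilates the radial direction and has norm at most $2^{3/2}/3<1$. So $h=\|\cdot\|+c$ is convex, and is the support function of a body of constant width $2$. That body contains $\nabla h(\pm u(\xi))=m_F(\xi)\pm u(\xi)$ and $\nabla h(e_1)=e_1$, which proves the claim.

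**Logarithmic bumps.** Fix a smooth $\psi$ supported in the unit ball of $\mathbb R^4$ and equal to $1$ on $B(0,\frac12)$. For a large integer $k$, put
$$G(\xi)=\sum_{i=0}^{k-1}\psi(2^i\xi).$$
The derivatives of the summands live on disjoint annuli, and $\int\|\nabla^2\psi\|^2$ is invariant under dilation in $\mathbb R^4$. Hence
$$G(0)=k,\qquad\nabla G(0)=0,\qquad\int\|\nabla^2G\|^2\le Ck,\qquad\|\nabla^2G\|\le C4^k,$$
and $\nabla^2G$ is $C8^k$-Lipschitz.

Let $J=16^k$, $\rho_j=2^{-kj}$ and $\lambda=\alpha/\sqrt{Jk}$, for a small absolute constant $\alpha$. For each generation $j=1,\dots,J$, choose $n_j$ disjoint closed balls of radius $\rho_j$ inside the unit ball, none containing the centre of an earlier ball. There are at most $2\rho_{j-1}^{-4}$ earlier centres, and each excludes at most one ball of a packing. For large $k$ we can therefore arrange $\rho_j^{-4}/C\le n_j\le\rho_j^{-4}$.

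List the balls as $B_1,\dots,B_n$ in order of generation. If $B_t$ has centre $\xi_t$ and generation $j$, put
$$\phi_t(\xi)=\lambda\rho_j^2\,G\big((\xi-\xi_t)/\rho_j\big).$$
For small $\alpha$ we have $\|\nabla^2\phi_t\|\le C\alpha\le\frac1{12}$.

**The tree.** Start from $F_0=0$. Let $\chi_t=1$ if $\|\nabla^2F_{t-1}\|\le\frac14$ throughout $B_t$, and $\chi_t=0$ otherwise. Put $F_t=F_{t-1}+\sigma_t\chi_t\phi_t$, so that $\|\nabla^2F_t\|\le\frac13$ always. Take $y_0=e_1$ and
$$m_t=m_{F_{t-1}}(\xi_t),\qquad z_t=u(\xi_t)+\chi_t\phi_t(\xi_t)e_5 .$$
Then $y_t=m_{F_t}(\xi_t)+\sigma_tu(\xi_t)$. Later bumps vanish near $\xi_t$, so $F_t$ may be replaced by $F_n$ in this formula. By the claim above, the tree is admissible. Moreover,
$$\|z_t\|\ge\langle z_t,u(\xi_t)\rangle\ge1+\chi_t\lambda k\rho_j^2/\sqrt2 .$$

**Most bumps are used.** Let $F$ be the function at the start of generation $j$. Under uniform signs, orthogonality of martingale increments gives
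$$\mathbb E\int\|\nabla^2F\|^2\le\sum_{i<j}n_i\cdot C\lambda^2k\rho_i^4\le C\alpha^2.$$
The Hessian of $F$ is Lipschitz with constant at most $C\lambda8^k/\rho_{j-1}$. On a ball $B_t$ of generation $j$ it therefore varies by at most $C\lambda4^k\le C\alpha\le\frac18$.

Since $F_{t-1}=F$ on $B_t$, the event $\chi_t=0$ forces $\|\nabla^2F\|\ge\frac18$ on all of $B_t$. So the expected number of such balls is at most $C\alpha^2\rho_j^{-4}$, which is at most $n_j/4$ for small $\alpha$. At least half the balls of generation $j$ thus have $\Pr(\chi_t=1)\ge\frac12$.

Put $\delta_t=\lambda k\rho_j^2/\sqrt2$ for these balls, and $\delta_t=0$ for the others. Then
$$\sum_t\delta_t^2\ge\frac{J\lambda^2k^2}{C}=\frac{\alpha^2k}{C},\qquad\sum_t\delta_t\le n\le2\cdot2^{4k16^k}.$$
For $k=\lfloor\frac15\log_2\log_2L\rfloor$ and large $N$, the last quantity is at most $L/4$. Lemma 6 gives $\Gamma_5(N)=\Omega(k)=\Omega(\ln\ln\ln N)$. ∎

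## Appendix D. Growing Dimension and Unknown Diameter

**Proof of Theorem 4.** Jung's theorem (Eggleston, 1958) gives $r_T^2\le D_T^2/2$. So Theorem 2 implies $\Gamma_d(N)\le L+72$.

For $\varepsilon\le\frac12$, the ball $B(0,2)$ has an $\varepsilon$-net with at most $(5/\varepsilon)^d$ points. Apply Lemma 5 with $J=1$, $\varepsilon_1=\varepsilon$, and the strategies $c_K$ for all nonempty subsets $K$ of this net. Then $E_1=0$, so
$$\Gamma_d(N)\le3\varepsilon L+576(5/\varepsilon)^d.$$
As $\varepsilon$ is arbitrary, $\Gamma_d(N)=o(L)$ when $d=o(\ln L)$. Conversely, if $d/\ln L$ is bounded away from zero along a subsequence, then so is $\Gamma_d(N)/L$, by (8).

Now suppose $d/\ln L\to\infty$, and fix $\beta\in(0,1)$. Use the random game of Appendix C.1 with $I$ uniform on $2^k$ experts indexed by sign vectors, where $k=\lfloor\log_2N\rfloor$. Play $k$ blocks of $n_\beta$ rounds, with $\theta_{t,i}=\beta i_j$ in block $j$. Choose $n_\beta$, depending only on $\beta$, so that each block yields information at least $(1-\beta)\ln2$.

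For large $N$, (7) supplies a different vector $u_t$ for each of the $kn_\beta$ rounds. Take $y_0=m_t=0$ and $z_t=\sqrt{2/(1+\beta)}\,u_t$. The diameter is at most $2$, and by (6) the expected regret is at least $2(1-\beta)^2k\ln2$. As $\beta$ is arbitrary, $\Gamma_d(N)\ge(1-o(1))L$. ∎

**Proof of Theorem 7.** Fix an algorithm for diameter $2$ with price $\Gamma\le\Gamma_d(N)+1\le L+73$. Let $A(D)$ run it on the data normalised by $y\mapsto2(y-y_0)/D$, and project the predictions onto $B(y_0,D)$. Once its data have diameter above $D$, let $A(D)$ predict $y_0$.

Predict $y_0$ up to and including the first round $t^*$ with $D_{t^*}>0$. This costs at most $D_T^2/2$. A later round $t$ belongs to epoch $m$ if $L^m\le D_{t-1}/D_{t^*}<L^{m+1}$. Epochs may be empty. Define the grids
$$\mathcal G_m=\big\{D_{t^*}L^m(1+1/L)^k:0\le k\le\lceil2L\ln L\rceil\big\}.$$
For each $D\in\mathcal G_m$, run a copy of $A(D)$ during epochs $m-1$ and $m$. In each epoch, aggregate the running copies by a fresh instance of Theorem 2 with a uniform prior. This algorithm commutes with translations and rescalings.

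Suppose round $T$ lies in epoch $m$. Choose $D\in\mathcal G_m$ with $D_{T-1}\le D\le(1+1/L)D_{T-1}$. The guarantee of this copy holds through round $T-1$, and its loss in round $T$ is at most $CD_T^2$. Following it costs at most $CD_T^2\ln L$ in each of the two epochs. So the regret on epochs $m-1$ and $m$ is at most
$$\frac{D_{T-1}^2}4(L+\Gamma)+CD_T^2\ln L. \tag{9}$$

Apply the same bound to the last round $T_1$ before these two epochs, and continue backwards with $T_2,T_3,\dots$ until $t^*$ is reached. For $k\ge1$ we have $D_{T_k-1}\le L^{-k}D_T$ and $D_{T_k}\le L^{1-k}D_T$. These earlier instances of (9) therefore sum to at most $CD_T^2\ln L$, which completes the proof. ∎
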